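# The Dimension Gap in Simultaneous U-Calibration Reopens Beyond the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Is adapting to smooth losses always free for a forecaster that must serve every bounded proper loss? Dewasurendra (2026) proved that it is free on the probability simplex. We show that it has a polynomial price when the forecast is the mean of a vector or matrix outcome. Suppose the outcome set has dimension $d$ and every $\beta$-smooth loss must have regret at most $\beta S$, where $S\gtrsim\log T$. For $T\ge\operatorname{poly}(d)$, the best possible worst-case regret is
$$\Theta\Big(\sqrt{T\,(w+d/S)}\Big),$$
with $w=\sqrt d$ for the ball and the cube, and $w=d^{3/4}$ for density matrices. In particular, U-calibration for $n\times n$ density matrices has minimax rate $\Theta(n^{3/4}\sqrt T)$, and attaining it costs $\Omega(\sqrt n)$ on a fixed quadratic loss. The tradeoff lower bound holds on every symmetric convex body in Löwner position. For horizon-free forecasters, the price multiplies $\log T$.

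## 1 Introduction

U-calibration asks for forecasts with low regret under every bounded proper loss, so that any agent can act on them (Kleinberg et al., 2023). With $K$ classes the optimal rate is $\sqrt{KT}$ (Luo et al., 2024), while smooth losses alone allow $\log T$. Frongillo et al. (2026a) obtained both dependences on $T$ from one algorithm, with extra dimension factors. Dewasurendra (2026) removed those factors with Dirichlet Follow-the-Leader and concluded that there was no information-theoretic tradeoff.

Both goals make sense whenever an agent's utility is affine in the outcome. The outcome could be a vector of binary labels, a bounded Euclidean vector, or a quantum state. Follow-the-Leader has dimension-free logarithmic regret on smooth losses in all these cases. How far does the simultaneous guarantee extend?

It fails in all three. The table gives orders of magnitude for $T\ge\operatorname{poly}(d)$. The first row and the $\log T$ lower bound are known.

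| Outcome set | Minimax worst-case regret | Least smooth regret at that rate |
|---|---|---|
| Simplex, $K$ classes | $\sqrt{KT}$ | $\log T$ |
| Ball or cube in $\mathbb R^d$ | $d^{1/4}\sqrt T$ | $\log T+\sqrt d$ |
| $n\times n$ density matrices | $n^{3/4}\sqrt T$ | $\log T+\sqrt n$ |

The lower bounds use an agent with a hidden chain of actions, one for each phase of the sequence. Past actions lose to a drift, and the current action loses to the noise. The forecaster is safe only if it induces a future action. To do that, it must perturb its forecast in many directions that have not yet been used. A quadratic loss charges for all of those directions.

Density matrices need a second idea, because a cheap rank-one perturbation can trigger actions that are linear in the forecast. We build the actions from resolvents, which ignore a few large eigenvalues, and restore convexity with a common trace function.

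Our contributions are:

- We prove a tradeoff between worst-case and smooth regret that binds every forecaster, and we match it on the ball, the cube, and density matrices.
- We determine the minimax U-calibration rate for density matrices.
- We show that the tradeoff also appears on the simplex, for losses bounded in Euclidean norm.

As in Dewasurendra (2026), the criterion is $\sup_\ell\mathbb E\,\mathrm{Reg}_\ell$. All hard sequences are oblivious. The lower bounds therefore also hold for $\mathbb E\sup_\ell\mathrm{Reg}_\ell$ and against adaptive adversaries.

## 2 Setting and results

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the trace norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Let $\mathcal Y$ be a compact convex subset of the Euclidean unit ball, of affine dimension $d$. In round $t$ the forecaster draws $P_t\in\mathcal Y$ and then sees $y_t\in\mathcal Y$. A *proper loss* has the form
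$$\ell(p,y)=-A_p(y),\qquad A_p(y)=g(p)+\langle\nabla g(p),y-p\rangle,$$
where $g$ is convex and $\nabla g$ is a fixed measurable choice of subgradients. We call $g$ the potential and $A_p(y)$ the reward. On the simplex this is the usual class of proper losses. With $q_T=T^{-1}\sum_ty_t$,
$$\mathrm{Reg}_\ell(T)=Tg(q_T)-\mathbb E\sum_{t\le T}A_{P_t}(y_t).\tag{1}$$

Let $\mathcal L$ be the proper losses with values in $[-1,1]$. Let $\mathrm{PUCal}_T$ be the supremum of (1) over $\ell\in\mathcal L$ and outcome sequences. Let $\mathrm{Sm}_T$ be the supremum over sequences and over convex potentials with $1$-Lipschitz gradient on the ambient space. A $\beta$-smooth potential then has regret at most $\beta\,\mathrm{Sm}_T$.

Dewasurendra (2026) instead imposes smoothness on $\ell(\cdot,y)$. Our lower bounds use a quadratic loss, which is smooth in both senses. His positive result also holds in our sense. Indeed, $A_{p'}(p)\le A_p(p)$ gives, for a $1$-smooth potential,
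$$A_{p'}(y)-A_p(y)\le\langle\nabla g(p')-\nabla g(p),y-p\rangle\le2|p-p'|.\tag{2}$$
Consecutive Dirichlet draws can be coupled as $P_{t+1}=(1-B)P_t+By_t$ with $B\sim\mathrm{Beta}(1,t-1)$. His be-the-leader term is nonpositive, so (2) gives $\mathrm{Sm}_T\lesssim\log(eT)$.

Our three examples are:

- the unit ball in $\mathbb R^d$, with $w=\sqrt d$;
- the cube $[-d^{-1/2},d^{-1/2}]^d$, with $w=\sqrt d$;
- the set $\mathcal D_n$ of positive semidefinite Hermitian matrices of trace one, with $d=n^2-1$ and $w=n^{3/2}$.

A body is in *Löwner position* if the unit ball is its enclosing ellipsoid of least volume. Every symmetric convex body has a linear image in this position. The ball and the cube are already in it.

**Theorem 1 (Optimal tradeoff).** There are absolute constants $d_0,C_0$ such that, in each of the three examples, for $d\ge d_0$, $T\ge d^{10}$ and $C_0\log T\le S\le\infty$,
$$\inf\{\mathrm{PUCal}_T:\ \mathrm{Sm}_T\le S\}\asymp\sqrt{T\,(w+d/S)}.$$
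The infimum is over all randomized forecasters. The lower bound holds for every $S\ge1$. With $w=\sqrt d$, it holds on every symmetric convex body in Löwner position.

For a known horizon, the price in smooth regret is additive. Without the horizon, it enters the coefficient of $\log T$.

**Theorem 2 (Horizon-free tradeoff).** Let $\mathcal Y$ be $\mathcal D_n$ or a symmetric body in Löwner position, with $d\ge d_0$. Let $a,b\ge1$. If one forecaster has $\mathrm{PUCal}_T\le a\sqrt T$ and $\mathrm{Sm}_T\le b\log T$ for all large $T$, then
$$a^2b\gtrsim d.$$
On the ball and the cube this is attained, up to constants, throughout $1\le b\le\sqrt d$.

On the simplex, let $\mathcal L_2$ be the proper losses whose loss vector $(\ell(p,e_i))_{i\le K}$ always has Euclidean norm at most one. Up to shifts, this class contains the zero-one and spherical losses.

**Corollary 3 (A tradeoff inside the simplex).** Let $K\ge2d_0$ be even, $T\ge K^{10}$ and $S\ge1$. Some forecaster has regret $O(K^{1/4}\sqrt T)$ on all of $\mathcal L_2$. Every forecaster with $\mathrm{Sm}_T\le S$ has worst-case regret $\Omega(\sqrt{KT/S})$ on $\mathcal L_2$.

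The lower bounds persist if outcomes must be extreme points of $\mathcal Y$. A forecaster for that case can be fed independent random extreme points with means $y_t$. By convexity of $g$, its regret guarantees then hold for the sequence $(y_t)$.

## 3 A hidden chain for every forecaster

In this section $\mathcal Y=-\mathcal Y\subset\mathbb R^d$ contains the ball of radius $d^{-1/2}$. Fix a subspace $V$ with orthonormal basis $e_1,\dots,e_m$. Write $x_i=\langle e_i,x\rangle$ and $\mu=1/(2\sqrt d)$. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

A random outcome sequence is *admissible* if the conditional mean of each outcome, given the earlier ones, lies in $\operatorname{conv}\{0,\mu e_1,\dots,\mu e_m\}$. Random sequences and losses are always drawn independently of the forecaster's randomness.

**Lemma 4 (Cost of leaving $V$).** Let $\|\cdot\|$ be a seminorm that vanishes on $V$ and is at most one on $\mathcal Y$. On an admissible sequence, for every $\rho>0$,
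$$\sum_{t\le T}\mathbb E|\Pi P_t|^2\le2\,\mathrm{Sm}_T,\qquad\rho\sum_{t\le T}\Pr(\|P_t\|>\rho)\le2\,\mathrm{PUCal}_T.$$

*Proof.* For $g(x)=\frac12|\Pi x|^2$, the reward $A_p$ equals $-\frac12|\Pi p|^2$ on $V$. For $g(x)=(\|x\|-\rho)_+$, with the zero subgradient wherever $g=0$, it equals $-\rho\mathbf 1\{\|p\|>\rho\}$ on $V$. We may assume $\rho\le1$, and then the second reward lies in $[-2,2]$. Both potentials are nonnegative, so averaging (1) proves both bounds. ∎

The next lemma forces the forecaster to leave $V$. A *probe system* with constant $L\ge1$ consists of a symmetric law $\nu$ on $\mathcal Y$, a differentiable convex function $\psi\ge0$, and functions $\phi_\xi$ with vector fields $\nabla\phi_\xi$, measurably indexed by $\xi\in\operatorname{supp}\nu$. It must satisfy two conditions.

**(P1)** The functions $\psi$ and $\phi_\xi$ vanish on $V$. The sum $\psi+\phi_\xi$ is convex, with subgradient $\nabla\psi+\nabla\phi_\xi$. For all $p,y\in\mathcal Y$,
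$$|\langle\nabla\psi(p),y\rangle|+|\langle\nabla\phi_\xi(p),y\rangle|\le L.$$

**(P2)** Put $\kappa_\xi(p)=-\langle\nabla\phi_\xi(p),\xi\rangle$. Whenever $\phi_\xi(p)\ge\phi_{-\xi}(p)$,
$$\phi_\xi(p)\ge0,\qquad\kappa_\xi(p)\ge1,\qquad\kappa_\xi(p)+\kappa_{-\xi}(p)\ge1.$$

The *hard block* with $N$ phases occupies the rounds after $\lfloor T/2\rfloor$. Each phase has length $\tau=\lfloor T/(2N)\rfloor$, and leftover rounds have outcome $0$. For phase $k$, draw $i_k$ uniformly from $[m]$ and draw $\xi_k\sim\nu$. Its outcomes are
$$y_t=\mu e_{i_k}+\tfrac12\omega_t\xi_k\in\mathcal Y,$$
where the $\omega_t$ are uniform signs. All draws are independent. An admissible prefix followed by an independent hard block is admissible.

**Lemma 5 (Hidden chain).** There is $c=c(L)>0$ with the following property. Let $1\le N\le cm$ and $T\ge d^4$. Call a forecast $p$ *quiet* if, for $\xi\sim\nu$,
$$\mathbb E\,\phi_\xi(p)_+\le\frac c{\sqrt{NT}},\qquad\sup_{\xi'\in\operatorname{supp}\nu}\Pr\Big(|\langle\nabla\phi_\xi(p),\xi'\rangle|>\tfrac12\Big)\le\frac cN.\tag{3}$$
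Suppose $\mathrm{PUCal}_T\le c\sqrt{NT}$. Then, after any admissible prefix, the expected number of non-quiet forecasts in the hard block is at least $cT$.

*Proof.* Set
$$J=\lceil2\sqrt\tau\rceil,\quad\Delta=\frac1{8J},\quad\theta=\frac1{512(L+1)},\quad\epsilon=\frac{\theta\Delta}N,\quad\delta=\frac{8(L+1)\Delta}\mu.$$
Then $N\tau\ge T/4$ and $\frac1{24}\sqrt{N/T}\le\Delta\le\frac18\sqrt{N/T}$. Throughout, $c$ is small enough in terms of $L$.

*The loss.* In phase $k$, run the random walk with steps $\omega_t$ and freeze it on reaching $\pm J$. Call a round *live* if the walk has not frozen before it. By Kolmogorov's inequality, each round of a phase is live with probability at least $3/4$.

Let $W_k$ be the final value of this walk. Using fresh randomness, draw a sign $\sigma_k$ that is positive with probability $\frac12+\frac{W_k}{4J}$. Draw one more uniform index $i_{N+1}$. Write $\phi_l=\phi_{\sigma_l\xi_l}$ for $l\le N$, and put $\phi_{N+1}=0$. Define
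$$b_j(x)=\epsilon+\delta\Big(\frac1{\theta m}\sum_{i\le m}|x_i|-x_{i_j}\Big),\qquad B_l=\sum_{j=l+1}^{N+1}b_j,$$
$$G_l=\psi+\phi_l+B_l,\qquad g=\max_{1\le l\le N+1}G_l.$$
At $p$, *select* the smallest maximizing index $l$. Let $A_p$ be the tangent of $G_l$ with slope $\nabla\psi+\nabla\phi_l+\nabla B_l$.

Each $B_l$ has Euclidean Lipschitz constant at most
$$N\delta(1+1/\theta)\le4(L+1)\theta^{-1}c^{3/2}d^2/\sqrt T\le\tfrac18.$$
Also $0\le G_l(0)\le1$. Hence $|A_p(y)|\le3L+4$, and $-A/(3L+4)\in\mathcal L$. Since $g\ge\psi\ge0$, equation (1) gives
$$(3L+4)\,\mathrm{PUCal}_T\ge-\mathbb E\sum_tA_{P_t}(y_t).\tag{4}$$

By (P1) and convexity, on $\operatorname{conv}\{0,\mu e_1,\dots,\mu e_m\}$ every $G_l$ is at most $N\epsilon+N\delta\mu/(\theta m)\le2\theta\Delta$. The loss is independent of the prefix. So each prefix or leftover round has expected reward at most $2\theta\Delta$. The term $b_k$ gives the sharper bound
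$$G_l(\mu e_{i_k})\le2\theta\Delta-8(L+1)\Delta\,\mathbf 1\{l<k\}.\tag{5}$$

*One round.* Fix a round $t$ in phase $k$. Condition on everything except $\sigma_k$ and the signs $\omega_{t'}$ of this phase with $t'\ge t$. This determines $p=P_t$. It also determines the two tangents $A^\pm$ selected at $p$ when $\sigma_k=\pm1$.

The frozen walk is a martingale. Therefore each value of $\sigma_k$ has conditional probability at least $1/4$, and $\omega_t\mathbf 1\{\sigma_k=\pm1\}$ has conditional mean $\pm\mathbf 1\{\text{live}\}/(4J)$. The conditional expected reward is
$$\mathbb E\,A^{\sigma_k}(\mu e_{i_k})+\Delta\,\mathbf 1\{\text{live}\}\,D,\qquad D=\langle\nabla A^+-\nabla A^-,\xi_k\rangle\le2L+1.\tag{6}$$
Tangents lie below their functions, so (5) bounds the first term by $2\theta\Delta$.

Let $\mathcal E$ be the event that, for every $l>k$,
$$\sum_{j=k+1}^l|p_{i_j}|\le\frac{l-k}{\theta m}\sum_i|p_i|,\qquad\phi_l(p)<(l-k)\epsilon,\qquad|\langle\nabla\phi_l(p),\xi_k\rangle|\le\tfrac12.$$
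The conditioning determines $\mathcal E$. We consider two cases.

First suppose that some value of $\sigma_k$ selects an index $l<k$. By (5), expression (6) is at most $2\theta\Delta-(2L+2)\Delta+(2L+1)\Delta=2\theta\Delta-\Delta$.

Now suppose that neither value does, and that $\mathcal E$ holds. The first two conditions of $\mathcal E$ give $G_l(p)<\psi(p)+B_k(p)$ for all $l>k$. Choose $\zeta\in\{\pm\xi_k\}$ with $\phi_\zeta(p)\ge\phi_{-\zeta}(p)$. By (P2), $\phi_\zeta(p)\ge0$, so index $k$ is selected when $\sigma_k\xi_k=\zeta$. If the other sign also selects $k$, then $D=-\kappa_\zeta(p)-\kappa_{-\zeta}(p)\le-1$. If it selects some $l>k$, then $D\le-\kappa_\zeta(p)+\frac12+\frac28\le-\frac14$.

Outside these two cases $\mathcal E$ fails. So (6) is always at most
$$2\theta\Delta-\tfrac\Delta4\mathbf 1\{\text{live}\}+(2L+2)\Delta\,\mathbf 1_{\mathcal E^c}.\tag{7}$$

*Probability of $\mathcal E$.* The variables $i_j$ and $\sigma_j\xi_j\sim\nu$ with $j>k$ are independent of $(p,\xi_k)$. Fix $(p,\xi_k)$ with $p$ quiet.

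For i.i.d. nonnegative variables, the probability that some running average exceeds $1/\theta$ times the mean is at most $\theta$. This is Doob's inequality for the reverse martingale of averages, and it handles the first condition. The second condition fails with probability at most
$$\sum_{j\ge1}\Pr(\phi_\xi(p)\ge j\epsilon)\le\mathbb E\,\phi_\xi(p)_+/\epsilon\le24c/\theta\le\theta.$$
By a union bound, the third fails with probability at most $c\le\theta$. So $\mathcal E$ fails with probability at most $3\theta$.

*Summation.* Let $Q$ be the expected number of non-quiet forecasts in the block. By (7), the expected total reward is at most
$$\Delta\Big[2\theta T-\tfrac3{64}T+(2L+2)(3\theta T+Q)\Big]\le-\Delta\Big[\tfrac T{32}-(2L+2)Q\Big].$$
Now use (4), $\Delta T\ge\sqrt{NT}/24$, and $\mathrm{PUCal}_T\le c\sqrt{NT}$. They give $(2L+2)Q\ge T/64$. ∎

## 4 The price of smooth-loss adaptation

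Linear probes suffice for the tradeoff. Keep the assumptions of Section 3. Suppose there are orthonormal vectors $a_1,\dots,a_r$ and points $\zeta_1,\dots,\zeta_r\in\mathcal Y$ with
$$d\lesssim r\le d/2,\qquad\langle a_i,\zeta_i\rangle\ge\tfrac12,\qquad|\langle a_j,\zeta_i\rangle|\le\tfrac14\quad(j\ne i).\tag{8}$$

**Lemma 6 (Linear probes).** Assume (8), with $d$ sufficiently large. If $T\ge d^4$, $S\ge1$ and $\mathrm{Sm}_T\le S$, then $\mathrm{PUCal}_T^2\gtrsim T(\sqrt d+d/S)$. The inequality $a^2b\gtrsim d$ of Theorem 2 also holds.

*Proof.* Let $V$ be the orthogonal complement of the $a_i$, so $m\ge r$. Let $\nu$ be uniform on $\{\pm\zeta_i\}$. Put $\psi=0$ and $\phi_{\pm\zeta_i}(x)=\mp2\langle a_i,x\rangle$. This is a probe system with $L=2$.

We have $\mathbb E\,\phi_\xi(p)_+\le|\Pi p|/\sqrt r$, and the probability in (3) is at most $1/r$. So if $N\le cr$, every non-quiet forecast satisfies
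$$|\Pi p|>\rho:=c\sqrt{r/(NT)}.$$

Take $N=1+\lfloor\mathrm{PUCal}_T^2/(c^2T)\rfloor$. If $N\le cr$, Lemmas 4 and 5 give
$$cT\rho^2\le2S,\qquad cT\rho\le2c\sqrt{NT}.$$
These imply $N\gtrsim d/S+\sqrt d$. The same conclusion is immediate if $N>cr$. For large $d$ it forces $N\ge2$, and then $\mathrm{PUCal}_T^2\ge c^2TN/2$.

For the horizon-free claim, take $N=\lceil a^2/c^2\rceil$. If $N>cr$, then $a^2\gtrsim d$. Otherwise, start with a long run of zeros and append independent hard blocks for $T=2^{j_0},2^{j_0+1},\dots$. Lemma 5 applies to each block, with everything before it as the prefix. Each block thus contributes at least $c^3r/N$ to $\sum_t\mathbb E|\Pi P_t|^2$. Lemma 4 gives $b\gtrsim d/N\gtrsim d/a^2$. ∎

**Symmetric bodies.** We verify (8) by the Dvoretzky–Rogers argument. In Löwner position, John's theorem gives unit vectors $z_j\in\mathcal Y$ and weights $c_j>0$ with $\sum_jc_jz_jz_j^\top=I$. It also shows that $\mathcal Y$ contains the ball of radius $d^{-1/2}$.

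Let $r=\lfloor d/16\rfloor$. Given $a_1,\dots,a_{i-1}$, let $P$ project onto their orthogonal complement. Since $\sum_jc_j=d$ and $\sum_jc_j|Pz_j|^2=d-i+1$, some $z_j$ has $|Pz_j|^2\ge15/16$. Set $\zeta_i=z_j$ and $a_i=Pz_j/|Pz_j|$. Then $\langle a_i,\zeta_i\rangle=|Pz_j|$, and Bessel's inequality gives the last part of (8).

**Linear images.** Suppose a linear map $\Gamma$ of norm at most $\sqrt2$ sends $\mathcal Y$ onto $\mathcal Y'$. A forecaster on $\mathcal Y$ yields one on $\mathcal Y'$: lift each outcome and apply $\Gamma$ to each forecast. Losses pull back as $\ell(\Gamma p,\Gamma y)$. Hence $\mathrm{PUCal}_T$ does not increase and $\mathrm{Sm}_T$ at most doubles. Lower bounds therefore transfer from $\mathcal Y'$ to $\mathcal Y$.

**Density matrices.** Let $k=\lfloor n/4\rfloor$, and let $\mathcal T$ be the trace-norm unit ball of real symmetric $2k\times2k$ matrices. It has dimension $k(2k+1)$ and contains the Frobenius ball of radius $(2k)^{-1/2}$.

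For a Hermitian $n\times n$ matrix $y$, let $B$ be its block in rows $1,\dots,2k$ and columns $2k+1,\dots,4k$. Put $\Gamma y=\operatorname{Re}(B+B^*)$, taking real parts entrywise. This map has norm at most $\sqrt2$. On $\mathcal D_n$, positivity gives $\|B\|_1\le\frac12$, so $\Gamma y\in\mathcal T$. For a real unit vector $u$, the pure state of $(u,\pm u,0)/\sqrt2$ maps to $\pm uu^\top$. Hence $\Gamma\mathcal D_n=\mathcal T$.

On $\mathcal T$, condition (8) holds with $a_{ij}=(E_{ij}+E_{ji})/\sqrt2$ and $\zeta_{ij}=(E_{ij}+E_{ji})/2$ for $i<j\le k$, where the $E_{ij}$ are matrix units.

This proves the lower bounds of Theorems 1 and 2, except for the term $w=n^{3/2}$.

*Proof of Corollary 3.* The map $(\Gamma p)_i=p_{2i-1}-p_{2i}$ sends the simplex onto the cross-polytope in dimension $d=K/2$, which is in Löwner position. The proof of Lemma 6 invokes $\mathrm{PUCal}_T$ only for the chain potential and for $(|\Pi x|-\rho)_+$. Their tangents satisfy $|\nabla A_p|\le3$ and $|A_p(0)|\lesssim\sqrt{d/T}$. The pulled-back loss vectors thus have Euclidean norm $O(1)$, which proves the lower bound.

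For the upper bound, add $\lambda E$ to the class counts and normalize, where $E$ has independent standard exponential entries. One more count changes this law by at most $1/\lambda$ in total variation. The be-the-leader inequality bounds the regret by $2T/\lambda+2\lambda\,\mathbb E|E|\le2T/\lambda+3\lambda\sqrt K$. Take $\lambda=K^{-1/4}\sqrt T$. ∎

## 5 Worst-case analysis for density matrices

We work on $\mathcal T$. All functions below depend only on the upper left $k\times k$ block $X$, and $V$ is the subspace on which that block vanishes. Let $\nu$ be the law of $\sigma uu^\top$ placed in this block, where $\sigma$ is a uniform sign and $u$ is uniform on the unit sphere of $\mathbb R^k$.

The linear probe $u^\top Xu$ fluctuates by about $\|X\|_1/k$ when $X$ has rank one. The next lemma gains a factor of $\sqrt k$.

**Lemma 7 (Resolvent probes).** For $k\ge10$ and every $s>0$, there is a probe system with law $\nu$ and an absolute constant $L$ such that the following holds. If $\|X\|_1\le sk/100$, then $\mathbb E\,\phi_\xi(X)_+\lesssim s/\sqrt k$, and the probability in (3) is $O(k^{-8})$.

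*Proof.* For a scale $\lambda>0$, let $R=(X/\lambda-iI)^{-1}$ and define
$$F_\lambda(X)=\lambda\operatorname{Re}\Big(u^\top Ru-\frac{\operatorname{tr}R}k\Big),\qquad O_\lambda(X)=\lambda\big(1-\operatorname{Im}u^\top Ru\big).$$
The function $F_\lambda$ is a centered version of $u^\top Xu$ that suppresses eigenvalues larger than $\lambda$ in absolute value. The function $O_\lambda$ measures the overlap of $u$ with the corresponding eigenvectors. Since $(x-i)^{-1}=(x+i)/(1+x^2)$, we have $|F_\lambda|\le\lambda$ and $0\le O_\lambda\le\lambda$.

Put $s'=s\sqrt k$. For $\xi=\sigma uu^\top$, define
$$\alpha_\sigma=-4\sigma F_{s'}+O_s-\frac s{20},\qquad\gamma_\sigma=-2\sigma u^\top Xu+O_{s'}-\frac{s'}{20},$$
$$\phi_\xi=\phi_\sigma=-2\sigma F_s+100(\alpha_\sigma)_++10^4(\gamma_\sigma)_+.$$
Each hinge takes over when large overlap disables the term before it. To define $\nabla\phi_\xi$, treat a hinge as active exactly when its argument is positive.

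*Condition (P1).* The first and second derivatives of $\lambda R$ in direction $H$ are $-RHR$ and $(2/\lambda)RHRHR$. Since $\|R\|_{\rm op}\le1$,
$$|DF_\lambda[H]|\le2\|H\|_1,\qquad|DO_\lambda[H]|\le\|H\|_1.\tag{9}$$

Let $x_a$ be the eigenvalues of $X/\lambda$, and write $H$ in their eigenbasis. We can factor $R=MUM$, where $M=(I+X^2/\lambda^2)^{-1/4}\preceq I$ and $U$ is unitary. This gives
$$\|RHRHR\|_{\rm op}\le|MHM|^2=\sum_{a,b}\frac{H_{ab}^2}{\sqrt{(1+x_a^2)(1+x_b^2)}}=:q(H).$$

Let $\Theta(x)=\int_0^x\arctan v\,dv$ and $\Psi_\lambda(X)=\lambda\operatorname{tr}\Theta(X/\lambda)\ge0$. The gradient of $\Psi_\lambda$ has operator norm at most $\pi/2$. The Daleckii–Krein formula (Bhatia, 1997, Chapter V) gives
$$D^2\Psi_\lambda[H,H]=\frac1\lambda\sum_{a,b}\frac{\arctan x_a-\arctan x_b}{x_a-x_b}H_{ab}^2\ \ge\ \frac{q(H)}\lambda.$$
The quotient means the derivative when $x_a=x_b$. The inequality holds because, for $x>x'$,
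$$\arctan x-\arctan x'\ge\sin(\arctan x-\arctan x')=\frac{x-x'}{\sqrt{(1+x^2)(1+x'^2)}}.$$
Thus $4\Psi_\lambda\pm F_\lambda$ and $2\Psi_\lambda\pm O_\lambda$ are convex.

Take $\psi=3\cdot10^4(\Psi_s+\Psi_{s'})$. Expanding the two hinges writes $\psi+\phi_\xi$ as a maximum of four smooth convex functions. The chosen gradient belongs to a maximizing one, so it is a subgradient. Both $\psi$ and $\phi_\xi$ vanish at $X=0$. Together with (9), this proves (P1).

*Condition (P2).* Let $\partial$ denote differentiation in direction $uu^\top$, and put $z=u^\top Ru$. Since $|z|\le1$,
$$\partial F_\lambda\ge-\operatorname{Re}z^2-\frac1k\ge2\Big(1-\frac{O_\lambda}\lambda\Big)^2-1-\frac1k.$$
Hence
$$O_\lambda\le\lambda/10\quad\Longrightarrow\quad\partial F_\lambda\ge\tfrac12.\tag{10}$$
The quantity in (P2) is
$$\kappa_\sigma=2\partial F_s+100\,\mathbf 1\{\alpha_\sigma>0\}(4\partial F_{s'}-\sigma\partial O_s)+10^4\,\mathbf 1\{\gamma_\sigma>0\}(2-\sigma\partial O_{s'}).$$
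By (9), the first term is at least $-4$, the first bracket is at least $-9$, and the second bracket is at least $1$.

Suppose $\phi_\sigma\ge\phi_{-\sigma}$. Since $\phi_++\phi_-\ge0$, we have $\phi_\sigma\ge0$.

If $\gamma_\sigma>0$, then $\kappa_\sigma\ge10^4-904$ and $\kappa_{-\sigma}\ge-904$, which suffices.

If $\gamma_\sigma\le0$, then $\phi_\sigma\le502s'$. This forces $O_{s'}\le s'/10$. Otherwise $\gamma_{-\sigma}\ge\gamma_++\gamma_->s'/10$, and $\phi_{-\sigma}\ge998s'$ would exceed $\phi_\sigma$. By (10), the first bracket is therefore at least $1$ for both signs. Two cases remain.

- If $\alpha_\sigma>0$, then $\kappa_\sigma\ge96$ and $\kappa_{-\sigma}\ge-4$.
- If $\alpha_\sigma\le0$, then $\phi_\sigma\le2s$. This forces $O_s\le s/10$, since otherwise $\alpha_{-\sigma}>s/10$ and $\phi_{-\sigma}\ge8s$. By (10), $\kappa_\pm\ge1$.

*Typical size.* For symmetric $B$ and uniform $u$,
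$$\big\|u^\top Bu-\operatorname{tr}B/k\big\|_{L^{32}}\lesssim|B|/k.\tag{11}$$
To see this, let $B_0$ be the traceless part of $B$ and let $v$ be a standard Gaussian vector. The moment bound for quadratic forms gives $\|v^\top B_0v\|_{L^{32}}\lesssim|B|$. Now use that $|v|$ is independent of $v/|v|$ and that $\||v|^2\|_{L^{32}}\ge k$.

Let $\|X\|_1\le sk/100$. The function $O_\lambda$ is a quadratic form in $u$, and $F_\lambda$ is a centered one. An eigenvalue $x$ of $X$ gives each form an eigenvalue of absolute value at most $\min\{|x|,\lambda\}$. Their squared Frobenius norms are thus at most $\lambda\|X\|_1$. By (11), both fluctuate by $O(\sqrt{\lambda s/k})$ in $L^{32}$. Also $u^\top Xu$ fluctuates by $O(s)$, and the means of $O_\lambda$ and $u^\top Xu$ are at most $s/100$ in absolute value.

It follows that $\alpha_\sigma$ has mean at most $-s/25$ and fluctuation $O(sk^{-1/4})$. Likewise $\gamma_\sigma$ has mean at most $-s'/50$ and fluctuation $O(s'k^{-1/2})$. By Markov's inequality, some hinge is active with probability $O(k^{-8})$. Since $|\phi_\xi(X)|\lesssim\|X\|_1\le sk$ always,
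$$\mathbb E\,\phi_\xi(X)_+\le2\,\mathbb E|F_s|+O(sk^{-7})\lesssim s/\sqrt k.$$

Finally, fix $\xi'=\pm u'u'^\top$. When no hinge is active, $|\langle\nabla\phi_\xi,\xi'\rangle|\le2|u^\top Ru'|^2+2/k$, with $R$ taken at scale $s$. Since $|Ru'|\le1$, we have $\mathbb E|u^\top Ru'|^{16}\lesssim k^{-8}$. Markov's inequality gives the last claim. ∎

To complete the lower bound of Theorem 1, let $c$ be the constant of Lemma 5 for this $L$. Put $N=1+\lfloor\mathrm{PUCal}_T^2/(c^2T)\rfloor$. Here $m=\dim V\asymp k^2$.

Suppose $N\le cm$. Take $s=c'\sqrt{k/(NT)}$ with a small absolute constant $c'$. For large $k$, Lemma 7 shows that every forecast with $\|X\|_1\le\rho:=sk/100$ is quiet. Apply Lemmas 4 and 5 with the seminorm $\|X\|_1$. They give $cT\rho\le2c\sqrt{NT}$, which means $N\gtrsim k^{3/2}$. The same bound is immediate if $N>cm$. Hence $\mathrm{PUCal}_T\gtrsim n^{3/4}\sqrt T$.

## 6 Matching forecasters

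We treat the ball and the cube here. Appendix A treats density matrices.

Both sets carry a Lipschitz probability density $\varphi$ whose Fisher information in every unit direction is at most $100d$. On the cube, take a product of densities proportional to $\cos^2(\pi\sqrt d\,z_i/2)$. Its information is $\pi^2d$. On the ball, multiply the density of $N(0,I/(8d))$ by $\chi^2$, where $\chi(z)=\min\{1,(2-2|z|)_+\}$, and normalize. The normalizer is at least $1/2$ by Markov's inequality, so the information is at most $4(16+8d)$.

**Algorithm 1 (Weighted perturbed leader).** Fix a nonincreasing sequence $\eta_t\in(0,1]$ with $t\eta_t$ nondecreasing. Choose $P_1=v_0$ arbitrarily. After round $t$, draw $Z\sim\varphi$ and predict
$$P_{t+1}=v_t=(1-\eta_t)u_t+\eta_tZ,\qquad u_t=\frac2{t(t+1)}\sum_{j\le t}j\,y_j.$$

The perturbation is biased. The increasing weights produce a negative regret term that absorbs this bias.

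**Lemma 8.** Algorithm 1 satisfies
$$\mathrm{PUCal}_T\lesssim\sum_{t\le T}\Big(\eta_t+\frac{\sqrt d}{t\eta_t}\Big)+d\log(eT),\qquad\mathrm{Sm}_T\lesssim\log(eT)+\sum_{t\le T}\eta_t^2.$$

*Proof.* Fix the sequence and subtract from $g$ its tangent at $q_T$. Then $g\ge0$, and the regret is $-\mathbb E\sum_tA_{v_{t-1}}(y_t)$. Only marginal laws matter, so we may use the same $Z$ in all rounds.

We have $y_t=\frac{t+1}2u_t-\frac{t-1}2u_{t-1}$. Define $\tilde y_t=\frac{t+1}2v_t-\frac{t-1}2v_{t-1}$. Since $A_{v_t}(v_{t-1})\le g(v_{t-1})$, telescoping gives $\sum_tA_{v_t}(\tilde y_t)\ge\frac12\sum_tg(v_t)$. Therefore
$$-\sum_tA_{v_t}(y_t)\le\sum_t\Big[\langle\nabla g(v_t),\tilde y_t-y_t\rangle-\tfrac12g(v_t)\Big].\tag{12}$$
Moreover,
$$\tilde y_t-y_t=\eta_t(Z-y_t)-\tfrac{t-1}2(\eta_{t-1}-\eta_t)(Z-u_{t-1})\in\tfrac32\eta_t(\mathcal Y-\mathcal Y).$$
For a bounded loss, each term of (12) is at most $6\eta_t$. A nonnegative $1$-smooth potential satisfies $|\nabla g|^2\le2g$. In that case each term is at most $3\eta_t|\nabla g|-\frac14|\nabla g|^2\le9\eta_t^2$.

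It remains to replace $v_t$ by $v_{t-1}$. For smooth losses, (2) and $|v_t-v_{t-1}|\lesssim1/t$ bound the cost by $O(\log(eT))$.

For bounded losses, the cost is $O(1+\sum_{t\ge2}\mathrm{TV}(v_{t-1},v_t))$. To pass from $v_{t-1}$ to $v_t$, dilate about $u_{t-1}$ by the factor $\eta_t/\eta_{t-1}$, and then translate by a vector of length $O(1/t)$. Differentiating the density along the dilation bounds its total variation by
$$\Big(d+2\int|\nabla\varphi|\Big)\log\frac{\eta_{t-1}}{\eta_t}\lesssim d\log\frac{\eta_{t-1}}{\eta_t}.$$
These terms sum to $O(d\log T)$. By the Fisher information bound, the translation contributes $O(\sqrt d/(t\eta_t))$. ∎

For Theorem 1, take $\eta_t=\eta(T/t)^{1/4}$ with $T\eta^2=\min\{\sqrt d,c''S\}$ and $c''$ a small constant. Then $\mathrm{Sm}_T\le S$ and
$$\mathrm{PUCal}_T\lesssim T\eta+\sqrt d/\eta+d\log T\lesssim\sqrt{T(\sqrt d+d/S)}.$$
For Theorem 2, take $\eta_t=\min\{1,\sqrt{b/t}\}$.

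## 7 Related work and interpretation

**U-calibration.** Kleinberg et al. (2023) introduced the problem, and Luo et al. (2024) found its multiclass minimax rate. Frongillo et al. (2026a) and Dewasurendra (2026) developed simultaneous guarantees on the simplex. Frongillo et al. (2026b) then showed that a smoothed Dirichlet forecaster is within $O(K\log T)$ of minimax for every proper loss. They also exhibit a gap of order $K$, which is specific to that algorithm. We know of no published lower bound showing that the worst-case and smooth rates conflict for all forecasters. Vector forecasts have been studied under the stronger criteria of swap regret and calibration (Roth and Shi, 2024; Rivkin et al., 2026; Fishelson and Mohri, 2026).

**Hidden directions and perturbations.** A maximum of hidden linear functions with staggered offsets is Nemirovski's (1994) construction for parallel optimization. Bubeck et al. (2019) shield it against large queries. Lemma 5 adapts these ideas to a forecaster that never queries the loss. The factor $d^{1/4}$ is familiar from randomized smoothing (Duchi et al., 2012). Our upper bounds follow the stability and be-the-leader analysis of Kalai and Vempala (2005). Shaping the noise near the boundary, as in Appendix A, follows the idea of Frongillo et al. (2026a).

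**Why the simplex escapes.** Theorem 2 says that a dimension-free coefficient of $\log T$ forces worst-case regret of order $\sqrt{dT}$. On the simplex, the hardest known loss already forces that much, so smooth adaptation costs nothing more. On the other three sets, a lower worst-case rate is available and must be given up.

Density matrices differ from the simplex in a second way. For a known loss in $\mathcal L$, the rewards are linear functionals of Frobenius norm at most $\sqrt n$. Online gradient ascent over their convex hull has regret $O(\sqrt{nT})$. Not knowing the loss therefore costs a factor $\Omega(n^{1/4})$ over the hardest known loss.

## 8 Limitations and conclusion

We have not optimized the condition $T\ge d^{10}$. The upper bounds use potentials with Lipschitz gradient on the ambient space, which differs from the one-sided condition of Dewasurendra (2026). The smooth loss in the lower bound is squared error on a fixed subspace, and we do not claim the tradeoff for full squared error. We do not determine the worst-case rate for a general convex body. In our examples, $w$ agrees up to lower-order factors with the separation modulus of the underlying norm (Naor, 2024). Whether this holds in general is open.

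Simultaneous optimality on the simplex does not extend to the ball, the cube, or density matrices. On each of them, worst-case regret $U$ requires smooth regret of order $\log T+dT/U^2$, and that much suffices for every $U$ above a constant multiple of the minimax rate.

## Appendix A: A matching forecaster for density matrices

For $0<\lambda\le\sqrt T$ and $T\ge d^{10}$, we construct a forecaster with
$$\mathrm{PUCal}_T\lesssim T/\lambda+\lambda n^{3/2},\qquad\mathrm{Sm}_T\lesssim\log T+\lambda^2n^2/T.\tag{13}$$
Taking $\lambda^2=T\min\{n^{-3/2},c''S/n^2\}$, with $c''$ small, completes Theorem 1.

**The forecaster.** Let $G$ be a standard Gaussian vector in the space of Hermitian matrices. For $t\ge0$, put
$$x_t=\frac In+\sum_{j\le t}y_j,\qquad\lambda_t=\lambda(t/T)^{3/4},\qquad B_t=\Big[\lambda_t\,x_t\big(x_t+\lambda T^{1/16}I\big)^{-1}\Big]^{1/2},$$
$$Z_t=B_tGB_t,\qquad X_t=x_t+Z_t.$$
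Predict $P_{t+1}=v_t=X_t/\operatorname{tr}X_t$ if $X_t\succeq x_t/2$, and $v_t=I/n$ otherwise.

Since $B_t^2\preceq T^{-1/16}x_t$, the test succeeds whenever $\|G\|_{\rm op}\le T^{1/16}/2$. We have $\mathbb E\|G\|_{\rm op}\lesssim\sqrt n$. By Gaussian concentration, under any coupling of the rounds, some test fails with probability at most $(T+1)e^{-\Omega(T^{1/8})}$. All sums below have second moments polynomial in $T$. By Cauchy–Schwarz, the failure event contributes $O(1)$ to their expectations.

The functions $x/(x+a)$ and $\sqrt x$ are operator monotone. So both $B_t^2$ and $B_t$ increase in the semidefinite order, from $B_0=0$ to $B_T\preceq\sqrt\lambda I$. The covariance $\Sigma_t$ of $Z_t$ has quadratic form $\operatorname{tr}(B_t^2HB_t^2H)$, so it increases too.

Fix the sequence and subtract the tangent at $q_T$, as in Lemma 8. Extend each $A_p$ linearly to all Hermitian matrices, and write $A_t=A_{v_t}$. When all tests succeed, $A_t(X_{t-1})\le A_{t-1}(X_{t-1})$ and $A_T(X_T)\ge0$. Hence
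$$\sum_{t=1}^TA_t(X_t-X_{t-1})\ge-g(I/n)\ge-2.\tag{14}$$

**Bounded losses.** Here $|A_p(H)|\le2\|H\|_1$. Couple the rounds through a single $G$. By (14) and the monotonicity of $B_t$,
$$-\sum_tA_t(y_t)\le2+2\sum_t\|Z_t-Z_{t-1}\|_1\le2+4\sqrt\lambda\,\|G\|_{\rm op}\operatorname{tr}B_T.$$
The right side has expectation $O(1+\lambda n^{3/2})$.

It remains to bound stability. The rounds $t\le\sqrt T$ cost $O(\sqrt T)$. In each later round, first change the covariance and then shift the mean. If $\Sigma\preceq\Sigma'$, the density of $N(0,\Sigma')$ is at least $\sqrt{\det\Sigma/\det\Sigma'}$ times that of $N(0,\Sigma)$. Their total variation is thus at most $\frac12\log(\det\Sigma'/\det\Sigma)$. These terms telescope to $O(n^2\log T)$.

For $t>\sqrt T$, the shift has total variation at most
$$|B_t^{-1}y_tB_t^{-1}|\le\operatorname{tr}(B_t^{-2}y_t)\le\frac1{\lambda_t}+T^{7/16}\operatorname{tr}(x_t^{-1}y_t).$$
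Concavity of $\log\det$ gives $\sum_t\operatorname{tr}(x_t^{-1}y_t)\le\log(\det x_T/\det x_0)\lesssim n\log T$. The total stability cost is therefore
$$O\big(T/\lambda+\sqrt T+(n^2+nT^{7/16})\log T\big)=O(T/\lambda).$$
This proves the first bound in (13).

**Smooth losses.** Now couple the rounds so that the increments $Z_t-Z_{t-1}$ are independent, with laws $N(0,\Sigma_t-\Sigma_{t-1})$. Write $\|H\|_*=|H|+|\operatorname{tr}H|$. Splitting $H=(H-p\operatorname{tr}H)+p\operatorname{tr}H$ and using smoothness gives
$$|(A_p-A_{p'})(H)|\le2|p-p'|\,\|H\|_*.$$
When the tests succeed, $\operatorname{tr}X_t\ge t/2$, so $|v_t-v_{t-1}|\le2\|X_t-X_{t-1}\|_*/t$. Inequality (14) then yields
$$-\sum_tA_{t-1}(y_t)\le2+\sum_t\frac4t\|X_t-X_{t-1}\|_*^2+\sum_tA_{t-1}(Z_t-Z_{t-1}).$$
The last sum has mean zero.

Let $V_t=\mathbb E|Z_t|^2+\mathbb E(\operatorname{tr}Z_t)^2\le2n^2\lambda_t^2$. Independence of the increments gives $\mathbb E\|X_t-X_{t-1}\|_*^2\lesssim1+V_t-V_{t-1}$. Summation by parts bounds the expected regret by a constant times
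$$\log T+\frac{V_T}T+\sum_{t<T}\frac{V_t}{t^2}\lesssim\log T+\frac{\lambda^2n^2}T.$$
This is the second bound in (13). ∎
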